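# Linear-Quadratic Zero-Sum Mean-Field Type Games: The Price of Not Observing the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle point of a linear-quadratic zero-sum mean-field type game is a feedback in the state of an agent and in the mean state of the population. We ask how much of the population each agent must observe for a player to secure the value of the $N$-agent game. Strategies may be nonlinear, history dependent and different across agents. Under nondegeneracy assumptions, the agent's own state and the common noise suffice if and only if a matrix inequality holds. When it fails, the loss with $k$ observed agents is at least of order $1/k-1/N$, and this order is attained on expanders. For a family of models, the loss is computed exactly on every observation network. It can be infinite even if every agent sees 99% of the population. We deduce a characterization of the networks on which the loss vanishes for all models.

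## 1. Introduction

One reason to approximate a large system by its mean-field limit is to obtain decentralized strategies. In mean-field control, an agent need not measure the average state of the others. She can replace it by a prediction computed from the model, at a cost which vanishes as the population grows [10].

Carmona, Hamidouche, Laurière and Tan [3] studied a linear-quadratic game in which two players with opposite objectives act on every agent of one population. Their saddle point has the form
$$u_{j,t}=(-1)^jK_j(x_t-\bar x_t)+(-1)^jL_j\bar x_t,\qquad j=1,2.$$
In their $N$-agent model, $\bar x_t$ is the empirical mean. In their limit model, it is a conditional expectation given the common noise. Along the equilibrium, the mean can therefore be either measured or predicted. The opponent, however, can move the whole population away from the prediction. Must the mean then be observed? If so, how many agents should each agent see, and which ones?

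Related work on zero-sum problems often assumes that the mean field is shared, as in [9, 18]. Wang, Huang and Zhang [15] construct decentralized controls against a common disturbance, under a concavity assumption and with the control processes held fixed when the worst disturbance is computed. The closest work is that of Baharloo, Arabneydi and Aghdam [2]. In a finite-horizon leader-follower model, they replace the unobserved mean by a predictor driven by the equilibrium disturbance, and state that this gives an approximate saddle point. We show that, in the model of [3], such a guarantee against all deviations requires an additional condition, whatever strategy is used.

Partial views of a population have also been studied without an adversary. For cooperative agents, sampling $k$ of them gives an optimality gap $\tilde O(k^{-1/2})$ [1]. In [12, 19], a graph describes the interactions, and in [12] a diverging degree is enough for the mean-field approximation. Deviations by coalitions in a mean-field game are studied in [4]. These works do not bound from below the loss of all decentralized strategies against an opponent.

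In the present work, the answer is governed by a *cross condition*: the gain $K_1$, designed for the fluctuations $x_t-\bar x_t$, must satisfy an $H_\infty$-type inequality for the dynamics of the mean. If it holds, no other agent needs to be observed. If it fails, the opponent profits from a displacement of the mean which is too small for any agent to detect, and the loss is of order at least $1/k-1/N$. The condition fails in the numerical example of [3]. We also show that a sequence of networks works for every model if and only if the averaging matrix can be approximated in operator norm by matrices supported on these networks.

Section 2 formulates the problem. Section 3 treats the cross condition, see Proposition 6 and Theorem 9. Section 4 studies networks, see Corollary 12, Theorem 13 and Corollary 14. The example of [3] is treated in Section 5, and Section 6 concludes.

## 2. Model and Problem Formulation

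### 2.1. $N$-agent problem

For a family of vectors $v=(v^1,\dots,v^N)$ and symmetric matrices $M,\tilde M$, let
$$\bar v=\frac1N\sum_i v^i,\qquad |v|_N^2=\frac1N\sum_i|v^i|^2,$$
$$[M,\tilde M](v)=\frac1N\sum_i(v^i-\bar v)^\top M(v^i-\bar v)+\bar v^\top\tilde M\bar v.$$
As in [3], agent $i$ has a state $x^i_t\in\mathbb R^d$, receives controls $u^i_{1,t},u^i_{2,t}\in\mathbb R^\ell$, and evolves by
$$x^i_{t+1}=Ax^i_t+\bar A\bar x_t+\sum_{j=1,2}\big(B_ju^i_{j,t}+\bar B_j\bar u_{j,t}\big)+\epsilon^i_{t+1}+\epsilon^0_{t+1},\qquad x^i_0=\epsilon^i_0+\epsilon^0_0.$$
All noise variables are independent and square integrable. Each of the families $(\epsilon^i_0)_{i\ge1}$, $(\epsilon^0_t)_{t\ge1}$ and $(\epsilon^i_t)_{i,t\ge1}$ is centered and identically distributed. Let $\Sigma$ be the covariance of $\epsilon^1_1$, and put $\tilde A=A+\bar A$ and $\tilde B_j=B_j+\bar B_j$.

Player 1 minimizes and player 2 maximizes the expected sum, discounted by $\gamma\in(0,1)$, of
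$$c_t=[Q,\tilde Q](x_t)+[R_1,\tilde R_1](u_{1,t})-[R_2,\tilde R_2](u_{2,t}),\qquad R_j,\tilde R_j\succ0.$$
We work under the sufficient condition for a closed-loop saddle point of [3, Section 5], with stability expressed by the spectral radius. Write $B=[B_1,B_2]$.

**Assumption 1.** There is a symmetric matrix $P$ such that the diagonal blocks of $\mathcal N=\operatorname{diag}(R_1,-R_2)+\gamma B^\top PB$ satisfy $\mathcal N_1\succ0\succ\mathcal N_2$, and
$$P=Q+\gamma A^\top PA-\gamma^2A^\top PB\,\mathcal N^{-1}B^\top PA.$$
With $\binom{-K_1}{K_2}=-\gamma\mathcal N^{-1}B^\top PA$, the matrix $F=A-B_1K_1+B_2K_2$ has spectral radius less than $\gamma^{-1/2}$. The same holds for the coefficients with tildes, and the corresponding objects are denoted by $\bar P,\tilde{\mathcal N},L_1,L_2,\tilde F$.

A *model* is a choice of coefficients and noise laws satisfying these conditions. Constants $c,C>0$ depend only on the model and may change from line to line. We set $D=L_1-K_1$.

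### 2.2. Observation networks

**Definition 1.** A *network* $G$ is a family of sets $S_i\subseteq\{1,\dots,N\}$ with $i\in S_i$. Agent $i$ *observes* the agents in $S_i$. The network has *degree at most $k$* if every agent is observed by at most $k$ agents. It is *$k$-regular* if every agent observes, and is observed by, exactly $k$ agents. The *trivial* network is $S_i=\{i\}$.

A *$G$-strategy* for player $j$ gives each $u^i_{j,t}$ as a Borel function of
$$(x^m_s)_{m\in S_i,\ s\le t}\quad\text{and}\quad(\epsilon^0_s)_{s\le t}$$
with at most linear growth. The set of $G$-strategies is $\Phi(G)$. For the complete network we write $\Phi$.

The growth condition only ensures finite second moments. No uniformity in $i$, $t$ or $N$ is required.

For a pair of strategies, let
$$J_T=\mathbb E\Big[\sum_{t<T}\gamma^tc_t+\gamma^T[P,\bar P](x_T)\Big],\qquad J=\limsup_{T\to\infty}J_T.$$
If the states and controls are discounted square summable, which is the admissibility requirement of [3], then $J$ is the utility of [3]. The terminal term extends this utility to all pairs, so that neither player's strategy set depends on the other's choice. Let
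$$V^N=\mathbb E\,[P,\bar P](x_0)+\frac{\gamma}{1-\gamma}\,\mathbb E\,[P,\bar P]\big((\epsilon^i_1+\epsilon^0_1)_i\big).$$
By Lemma 3 below, $V^N$ is the value under full information. It differs from the mean-field value of [3] by $O(1/N)$.

**Definition 2.** The *price* of $G$ for player 1 is
$$\Delta_1(G)=\inf_{\phi_1\in\Phi(G)}\ \sup_{\phi_2\in\Phi}J(\phi_1,\phi_2)-V^N.$$
The price $\Delta_2(G)$ is defined by exchanging the players and replacing $c_t$ by $-c_t$.

This exchange preserves Assumption 1, so the general results below apply to both players.

### 2.3. Auxiliary processes

The deviations from the saddle-point feedback are
$$a^i_t=u^i_{1,t}+K_1(x^i_t-\bar x_t)+L_1\bar x_t,\qquad b^i_t=u^i_{2,t}-K_2(x^i_t-\bar x_t)-L_2\bar x_t.$$
Let $\tilde q(\alpha,h)=\binom{\alpha}{h}^{\!\top}\tilde{\mathcal N}\binom{\alpha}{h}$ and $\mathbf q(a,b)=[\mathcal N,\tilde{\mathcal N}]\big((a^i,b^i)_i\big)$.

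**Lemma 3.** For every pair of strategies,
$$J-V^N=\limsup_{T\to\infty}\mathbb E\sum_{t<T}\gamma^t\mathbf q(a_t,b_t).$$
In particular, $a=b=0$ is a saddle point and $\Delta_j(G)\ge0$.

*Proof.* Let $z^+=\tilde Az+\tilde B_1u_1+\tilde B_2u_2$. Completing the square as in [3] gives
$$z^\top\tilde Qz+u_1^\top\tilde R_1u_1-u_2^\top\tilde R_2u_2+\gamma(z^+)^\top\bar Pz^+-z^\top\bar Pz=\tilde q(u_1+L_1z,\,u_2-L_2z).\tag{1}$$
Apply (1) to $\bar x_t$ and its analogue without tildes to $x^i_t-\bar x_t$. Take expectations and sum with weights $\gamma^t$. The initial state and the noise contribute $V^N$ in the limit. The last assertion follows from $\mathbf q(0,b)\le0\le\mathbf q(a,0)$. ∎

Every agent can compute the predicted mean $z_t$, defined by $z_0=\epsilon^0_0$ and $z_{t+1}=\tilde Fz_t+\epsilon^0_{t+1}$. Put $\xi^i_t=x^i_t-z_t$. Then $\xi^i_0=\epsilon^i_0$ and
$$\xi^i_{t+1}=F\xi^i_t+s^i_t+\epsilon^i_{t+1},\qquad s^i_t=(\tilde F-F)\bar\xi_t+B_1a^i_t+\bar B_1\bar a_t+B_2b^i_t+\bar B_2\bar b_t.\tag{2}$$
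Averaging over $i=1,\dots,N$ gives
$$\bar\xi_{t+1}=\tilde F\bar\xi_t+\tilde B_1\bar a_t+\tilde B_2\bar b_t+\bar\epsilon_{t+1}.\tag{3}$$
Finally,
$$a^i_t=\psi^i_t+D\bar\xi_t,\qquad\text{where }\ \psi^i_t=u^i_{1,t}+K_1\xi^i_t+L_1z_t.\tag{4}$$
Choosing a $G$-strategy amounts to choosing $\psi^i_t$ as a function of the observations of agent $i$. The choice $\psi=0$ is the usual one, which replaces $\bar x_t$ by $z_t$.

## 3. Local information structure

### 3.1. The cross condition

**Definition 4.** The *cross condition* (CC) holds if, for every $T$ and all $v_0,\dots,v_{T-1}\in\mathbb R^\ell$, the solution of $g_0=0$, $g_{t+1}=(\tilde A-\tilde B_1K_1)g_t+\tilde B_2v_t$ satisfies
$$\sum_{t<T}\gamma^t\Big(g_t^\top(\tilde Q+K_1^\top\tilde R_1K_1)g_t-v_t^\top\tilde R_2v_t\Big)+\gamma^Tg_T^\top\bar Pg_T\le0.\tag{5}$$

This condition couples the two Riccati equations, which are independent of each other in [3]. Put $h_t=v_t-L_2g_t$ and $\hat F=\tilde F+\tilde B_1D$. By (1), inequality (5) reads
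$$\sum_{t<T}\gamma^t\tilde q(Dg_t,h_t)\le0,\qquad g_{t+1}=\hat Fg_t+\tilde B_2h_t.\tag{6}$$
The next lemma turns (CC) into a linear matrix inequality. Its proof is the available storage argument of Willems [16].

**Lemma 5.** Suppose that $(\tilde A-\tilde B_1K_1,\tilde B_2)$ is controllable. Then (CC) holds if and only if there is $X\succeq0$ such that, for all $g$ and $h$,
$$\tilde q(Dg,h)+\gamma(\hat Fg+\tilde B_2h)^\top X(\hat Fg+\tilde B_2h)\le g^\top Xg.\tag{7}$$

*Proof.* Summing (7) gives (6). Conversely, let $U_T(g)$ be the supremum over $(h_t)$ of the sum in (6), started from $g_0=g$. Since $\tilde q(\cdot,0)\ge0$, we have $0\le U_T\le U_{T+1}$.

The pair $(\hat F,\tilde B_2)$ is controllable, so $g$ can be reached from $0$ in $d$ steps. Applying (6) to inputs which begin with these steps shows that $\sup_TU_T(g)<\infty$. Each $U_T$ is a finite partial supremum of a quadratic form, hence a quadratic form. So $U_T(g)$ increases to $g^\top Xg$ for some $X\succeq0$. Now pass to the limit in $\tilde q(Dg,h)+\gamma U_T(\hat Fg+\tilde B_2h)\le U_{T+1}(g)$. ∎

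### 3.2. Sufficient condition

**Proposition 6.** If (CC) holds and $(\tilde A-\tilde B_1K_1,\tilde B_2)$ is controllable, then $\Delta_1(G)\le C/N$ for every network, including the trivial one.

*Proof.* Take $\psi=0$, so that $a^i_t=D\bar\xi_t$ for all $i$. Since $\mathcal N_2\prec0$, we have $\mathbf q(a_t,b_t)\le\tilde q(D\bar\xi_t,\bar b_t)$. By (3) and (7),
$$\mathbb E\,\mathbf q(a_t,b_t)\le\mathbb E\,\bar\xi_t^\top X\bar\xi_t-\gamma\,\mathbb E\,\bar\xi_{t+1}^\top X\bar\xi_{t+1}+\gamma\operatorname{tr}(X\Sigma)/N.$$
Sum with weights $\gamma^t$, and use $X\succeq0$ and $\mathbb E|\bar\xi_0|^2\le C/N$. ∎

### 3.3. Necessary condition

In this subsection, $\epsilon^1_1$ has a density $f$. We consider constants $\sigma\ge0$ and $\mathcal I>0$ such that
$$\int\big(\sqrt{f(w-s)}-\sqrt{f(w)}\big)^2dw\le\sigma+\mathcal I|s|^2\qquad\text{for all }s\in\mathbb R^d.\tag{8}$$
The left side is at most $2$ and tends to $0$ with $s$. Hence a suitable $\mathcal I$ exists for every $\sigma>0$. If $f$ has *finite Fisher information*, meaning $\sqrt f\in H^1(\mathbb R^d)$, we can take $\sigma=0$. This covers nondegenerate Gaussian noise.

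We use the classical two-point method with the Hellinger distance $H(\mu,\mu')=\|\sqrt{d\mu}-\sqrt{d\mu'}\|_2$, see [11]. This distance does not increase under measurable maps, and its square is subadditive over products. The Cauchy–Schwarz inequality gives
$$\Big|\int\varphi\,d\mu-\int\varphi\,d\mu'\Big|^2\le2H^2(\mu,\mu')\int|\varphi|^2\,d(\mu+\mu').\tag{9}$$

Agents can send signals to each other through their states. The next lemma bounds the information carried by any such scheme in terms of its energy.

**Lemma 7.** Let $G$ have degree at most $k$, and fix $\tau\ge1$. Let $\mu^i$ be the law of $O^i=\big(\epsilon^0_t,(\xi^m_t)_{m\in S_i}\big)_{t\le\tau}$ under any pair of strategies. Let $\mu^i_*$ be its law when all the shifts $s_t$ in (2) are replaced by zero. Then
$$\frac1N\sum_iH^2(\mu^i,\mu^i_*)\le\tau k\sum_{t<\tau}\big(\sigma+\mathcal I\,\mathbb E|s_t|_N^2\big).$$

*Proof.* Fix $i$. Let $\pi_n$ be the law of $O^i$ when $s_t$ is replaced by zero for $t\ge n$. Thus $\pi_0=\mu^i_*$ and $\pi_\tau=\mu^i$. Under $\pi_n$ and $\pi_{n+1}$, the variable $O^i$ is the same function of three objects:

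- all the noises up to time $n$;
- the vector $(\xi^m_{n+1}-F\xi^m_n)_{m\in S_i}$;
- $\epsilon^0_{n+1}$ and the noises after time $n+1$, which are independent of the first two objects.

Given the first object, the second has density $\prod_mf(w^m)$ in one case and $\prod_mf(w^m-s^m_n)$ in the other. By (8),
$$H^2(\pi_n,\pi_{n+1})\le\sum_{m\in S_i}\big(\sigma+\mathcal I\,\mathbb E|s^m_n|^2\big).$$
Moreover $H^2(\pi_0,\pi_\tau)\le\tau\sum_{n<\tau}H^2(\pi_n,\pi_{n+1})$. Sum over $i$, noting that each $m$ belongs to at most $k$ sets $S_i$. ∎

We now construct the opponent's strategies. They will use no more information than the agents' own states and the common noise if
$$\bar P\succeq0\qquad\text{and}\qquad\tilde Q\succ K_2^\top\tilde R_2K_2.\tag{10}$$

**Proposition 8.** Suppose that (CC) fails. There are constants $c,C>0$ and $p\in(0,1)$, and strategies $(\chi^\theta)_{\theta\ge0}$ of player 2, with the following property. If (8) holds, $G$ has degree at most $k$, and $k(\sigma+\mathcal I\theta^2)\le c$, then every $\phi\in\Phi(G)$ satisfies
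$$p\,J(\phi,\chi^\theta)+(1-p)\,J(\phi,\chi^0)\ge V^N+c\,\theta^2-C/N.\tag{11}$$
Under (10), the $\chi^\theta$ can be taken to be strategies on the trivial network.

*Proof.* **Step 1: the strategies.** By homogeneity, there are $\tau$ and a trajectory of (6) with $g_0=0$ and $\sum_{t<\tau}\gamma^t\tilde q(Dg_t,h_t)=1$. Set $\alpha_t=Dg_t$ for $t<\tau$. For $t\ge\tau$, set $\alpha_t=h_t=0$ and $g_{t+1}=\tilde Fg_t$. Then, for all $t$,
$$g_{t+1}=\tilde Fg_t+\tilde B_1\alpha_t+\tilde B_2h_t.$$
Let $\Gamma=L_2-K_2$ if (10) holds, and $\Gamma=0$ otherwise. Define $\chi^\theta$ by
$$b^i_t=\theta h_t-\Gamma e_t,\qquad e_t:=\bar\xi_t-\theta g_t.$$
Under (10), this means $u^i_{2,t}=K_2\xi^i_t+L_2z_t+\theta(h_t+\Gamma g_t)$, which is a strategy on the trivial network.

Fix $\phi\in\Phi(G)$. Write $\mathbb E_\theta$ for expectations under $(\phi,\chi^\theta)$, and let $r^i_t=a^i_t-\theta\alpha_t$. By (3) and (4),
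$$e_{t+1}=(\tilde F-\tilde B_2\Gamma)e_t+\tilde B_1\bar r_t+\bar\epsilon_{t+1},\qquad e_0=\bar\epsilon_0,\tag{12}$$
$$r^i_t=\psi^i_t+De_t\qquad\text{for }t<\tau.\tag{13}$$
Define
$$\eta_\theta=J(\phi,\chi^\theta)-V^N,\qquad\mathcal E_\theta=\sum_{t<\tau}\gamma^t\,\mathbb E_\theta|r_t|_N^2,\qquad\beta_\theta=\max_{t<\tau}|\mathbb E_\theta\bar\psi_t|.$$

**Step 2: player 1 loses unless the agents react on average.** There are $Y\succeq0$ and $\nu>0$ such that, for all $e$ and $\alpha$, with $e^+=(\tilde F-\tilde B_2\Gamma)e+\tilde B_1\alpha$,
$$\tilde q(\alpha,-\Gamma e)\ge\nu|\alpha|^2+\gamma(e^+)^\top Ye^+-e^\top Ye.\tag{14}$$
If $\Gamma=0$, take $Y=0$. Under (10), take $Y=\bar P$ and apply (1) with $z=e$, $u_1=\alpha-L_1e$ and $u_2=K_2e$. The first three terms of (1) are then a positive definite form in $(e,\alpha)$. We may also assume that $\mathcal N_1\succeq\nu I$.

Expand
$$\begin{aligned}\mathbf q(a_t,b_t)={}&\theta^2\tilde q(\alpha_t,h_t)+2\theta\binom{\alpha_t}{h_t}^{\!\top}\tilde{\mathcal N}\binom{\bar r_t}{-\Gamma e_t}\\&+\tilde q(\bar r_t,-\Gamma e_t)+\frac1N\sum_i(r^i_t-\bar r_t)^\top\mathcal N_1(r^i_t-\bar r_t).\end{aligned}$$
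Take expectations and sum with weights $\gamma^t$ over $t<T$, where $T\ge\tau$. The first term gives $\theta^2$. The second vanishes for $t\ge\tau$. For $t<\tau$, taking expectations in (12) and (13) gives $|\mathbb E_\theta e_t|+|\mathbb E_\theta\bar r_t|\le C\beta_\theta$. By (14), the last two terms give at least $\nu\mathcal E_\theta-C/N$, since the terms in $Y$ telescope up to the contribution of $\bar\epsilon$. Hence, for all $\theta\ge0$,
$$\eta_\theta\ge\theta^2+\nu\mathcal E_\theta-C\theta\beta_\theta-C/N.\tag{15}$$

**Step 3: an average reaction is expensive.** Put $M=\theta^2+\mathcal E_0+\mathcal E_\theta+1/N$. By (12), (13) and the definition of $s_t$, under both $\mathbb E_0$ and $\mathbb E_\theta$ we have
$$\mathbb E\big(|e_t|^2+|\psi_t|_N^2+|s_t|_N^2\big)\le CM\qquad\text{for }t<\tau.$$
In the same way, $\beta_0^2\le C(\mathcal E_0+1/N)$.

Let $H_i$ be the Hellinger distance between the laws of $O^i$ in the two plays. Lemma 7 and the triangle inequality give $\frac1N\sum_iH_i^2\le Ck(\sigma+\mathcal IM)$. For $t<\tau$, the variable $\psi^i_t$ is the same function of $O^i$ in both plays. Apply (9) to it, and average over $i$ using the Cauchy–Schwarz inequality:
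$$\beta_\theta\le\beta_0+C\sqrt{Mk(\sigma+\mathcal IM)}.$$
Since $\theta^2\le M$, we have $\theta^2(\sigma+\mathcal IM)\le M(\sigma+\mathcal I\theta^2)$. Therefore
$$\theta\beta_\theta\le\theta\beta_0+CM\sqrt{k(\sigma+\mathcal I\theta^2)}\le\theta\beta_0+C\sqrt c\,M.$$

**Step 4: conclusion.** Insert this bound in (15). Choose $c$ so small that the coefficient of $M$ is at most $\min(\nu,1/4)$, and use $C\theta\beta_0\le\theta^2/4+C'(\mathcal E_0+1/N)$. For some constant $C_1>0$, we obtain
$$\eta_\theta\ge\theta^2/2-C_1\mathcal E_0-C/N.$$
At $\theta=0$, (15) gives $\eta_0\ge\nu\mathcal E_0-C/N$. With $p=\nu/(\nu+C_1)$, the terms in $\mathcal E_0$ cancel in $p\eta_\theta+(1-p)\eta_0$. This proves (11), after decreasing $c$ so that $c\le p/2$. ∎

**Theorem 9.** Suppose that (CC) fails and that $\epsilon^1_1$ has a density $f$.

1. For each $k$ there is $c_k>0$ such that $\Delta_1(G)\ge c_k-C/N$ for every network of degree at most $k$.
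2. If $f$ has finite Fisher information, then for all $1\le k\le N$ and every network of degree at most $k$,
$$\Delta_1(G)\ge c\Big(\frac1k-\frac1N\Big).$$

*Proof.* For the first claim, apply Proposition 8 with $\sigma=c/(2k)$, a corresponding $\mathcal I$, and $\theta^2=c/(2k\mathcal I)$. For the second, take $\sigma=0$ and $\theta^2=c/(k\mathcal I)$. This gives
$$\Delta_1(G)\ge c_2/k-C_2/N,\tag{16}$$
which suffices if $k/N\le c_2/(2C_2)$.

For larger $k$, let player 2 use $b=0$. Lemma 3 gives $J-V^N\ge c\,\mathbb E|a_1|_N^2$. Condition on all the noises except the idiosyncratic variables $(\epsilon^m_1)_{m\notin S_i}$. Then $\psi^i_1$ is fixed, so (3) and (4) give
$$\mathbb E|a^i_1|^2\ge\frac{N-|S_i|}{N^2}\operatorname{tr}(D\Sigma D^\top).$$
Here $\Sigma\succ0$. Also $D\ne0$, since (6) holds when $D=0$. As $\sum_i|S_i|\le kN$, we get
$$\Delta_1(G)\ge c\,\frac{N-k}{N^2}=c\,\frac kN\Big(\frac1k-\frac1N\Big).$$
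This covers the remaining values of $k$. ∎

Thus, if the noise has a density and the pair in Proposition 6 is controllable, the price on networks of bounded degree tends to zero if and only if (CC) holds.

**Remark 10.** The strategies $\chi^\theta$ and the weight $p$ depend on neither $\phi$ nor $G$. So (11) persists if player 1 randomizes, or draws the network secretly. Moreover, for $\psi=0$, inequality (15) gives $\eta_\theta\ge\theta^2-C/N$ for every $\theta$. When (CC) fails, the usual predicted-mean strategy therefore has an infinite worst-case loss for every $N$.

## 4. Networked information structure

Let $\Pi=\frac1N\mathbf 1\mathbf 1^\top$, and let $\mathcal W(G)$ be the space of real $N\times N$ matrices with $W_{im}=0$ for $m\notin S_i$. Denote the operator and Frobenius norms by $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. Define
$$\delta(G)=\min_{W\in\mathcal W(G)}\|W-\Pi\|,$$
$$\kappa_\lambda(G)=\min\Big\{\tfrac1N\|W-\Pi\|_{\rm F}^2:\ W\in\mathcal W(G),\ \|W-\Pi\|\le\lambda\Big\}.$$
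Both are values of semidefinite programs. We have $\kappa_\lambda(G)=+\infty$ if $\delta(G)>\lambda$, and $\kappa_\lambda(G)\le\delta(G)^2$ otherwise. With constraints on row and column sums added, $\delta(G)$ becomes the fastest averaging problem of Xiao and Boyd [17].

### 4.1. Upper bound

**Proposition 11.** For every model there are $\lambda,C>0$ such that $\Delta_1(G)\le C\kappa_\lambda(G)$ for all $N$ and $G$.

*Proof.* Let $W\in\mathcal W(G)$ and $Z=\Pi-W$, with $\|Z\|\le\lambda$. Choose $\psi^i_t=-D\sum_mW_{im}\xi^m_t$, so that $a_t=(Z\otimes D)\xi_t$. For a process $v$, write $\|v\|_T^2=\mathbb E\sum_{t<T}\gamma^t|v_t|_N^2$.

The state matrix of (2) is $\mathbf F=(I-\Pi)\otimes F+\Pi\otimes\tilde F$. By Assumption 1, $\sum_t\gamma^{t/2}\|\mathbf F^t\|\le C$ uniformly in $N$. Let $\xi^*$ solve (2) with $a=b=0$. Young's convolution inequality gives
$$\|\xi-\xi^*\|_T\le C(\|a\|_T+\|b\|_T).$$
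The process $\xi^*$ is centered, and independence of the noises gives $\sum_t\gamma^t\|\operatorname{Cov}(\xi^*_t)\|\le C$. Hence $\|(Z\otimes D)\xi^*\|_T^2\le C\|Z\|_{\rm F}^2/N$, and
$$\|a\|_T\le C\|Z\|_{\rm F}/\sqrt N+C_0\lambda(\|a\|_T+\|b\|_T).\tag{17}$$
If $C_0\lambda\le1/2$, it follows that $\|a\|_T^2\le C\|Z\|_{\rm F}^2/N+8C_0^2\lambda^2\|b\|_T^2$.

Since $\mathcal N_2$ and $\tilde{\mathcal N}_2$ are negative definite, $\mathbf q(a,b)\le C_3|a|_N^2-c_3|b|_N^2$. Choose $\lambda$ so that also $8C_0^2C_3\lambda^2\le c_3$. Lemma 3 then gives $J-V^N\le C\|Z\|_{\rm F}^2/N$ against every strategy of player 2. ∎

For a $k$-regular network, let $W_G$ have entries $1/k$ for $m\in S_i$ and $0$ elsewhere, and let $\rho(G)=\|W_G-\Pi\|$. A direct computation gives
$$\tfrac1N\|W_G-\Pi\|_{\rm F}^2=\frac1k-\frac1N.\tag{18}$$
Theorem 9 and Proposition 11 now determine the order of the price.

**Corollary 12.** Suppose that (CC) fails and that the noise has finite Fisher information. There are $\lambda,c,C>0$ such that every $k$-regular network with $\rho(G)\le\lambda$ satisfies
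$$c\Big(\frac1k-\frac1N\Big)\le\Delta_1(G)\le C\Big(\frac1k-\frac1N\Big).$$

Such networks exist with bounded degree. Friedman's theorem [5] states that, for fixed $r\ge3$ and $\varepsilon>0$, all nontrivial adjacency eigenvalues of a random $r$-regular graph have modulus at most $2\sqrt{r-1}+\varepsilon$, with probability tending to one. Taking $r=k-1$ and adding loops gives $\rho(G)\le3/\sqrt k$ for $k\ge4$ and all large even $N$.

### 4.2. An exactly solvable model

We now show that $\kappa_\lambda$ is the right quantity in Proposition 11. The model has the two-population form of [3, Remark 1]. Fix $\lambda>0$, write $x=(x',x'')\in\mathbb R^2$, and consider
$$x'^{\,i}_{t+1}=u^i_{1,t}+2\bar x''_t+\epsilon'^{\,i}_{t+1},\qquad x''^{\,i}_{t+1}=u^i_{2,t}+\epsilon''^{\,i}_{t+1},\qquad x_0=0.$$
The idiosyncratic noise is standard Gaussian, there is no common noise, and
$$Q=\tilde Q=\operatorname{diag}\big(\tfrac1{2\gamma},0\big),\qquad R_1=\tilde R_1=\tfrac12,\qquad R_2=\gamma\lambda^2,\qquad\tilde R_2=\gamma(1+\lambda^2).$$
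Substitution shows that Assumption 1 holds with
$$P=Q,\qquad\bar P=\operatorname{diag}\big(\tfrac1{2\gamma},1\big),\qquad\mathcal N=\tilde{\mathcal N}=\operatorname{diag}(1,-\gamma\lambda^2).$$
The gains are $K_1=K_2=L_2=0$ and $L_1=(0,1)$, and both $F$ and $\tilde F$ are nilpotent.

Linear decisions are known to be optimal in static Gaussian teams [13] and in static deterministic minimax teams [6, 7]. The next proof adapts these ideas to a game with both noise and an adversary.

**Theorem 13.** In this model, for every $N$ and every network,
$$\Delta_1(G)=\frac{\gamma}{1-\gamma}\,\kappa_\lambda(G).$$
In particular, the price is finite if and only if $\delta(G)\le\lambda$.

*Proof.* Here $a^i_t=u^i_{1,t}+\bar x''_t$, $b_t=u_{2,t}$ and $\mathbf q(a,b)=|a|_N^2-\gamma\lambda^2|b|_N^2$.

If $W$ is feasible for $\kappa_\lambda(G)$, take $u_{1,t}=-Wx''_t$. Then $a_0=0$ and
$$\mathbb E|a_{t+1}|_N^2\le\lambda^2\,\mathbb E|b_t|_N^2+\|W-\Pi\|_{\rm F}^2/N.$$
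Lemma 3 gives the upper bound.

For the lower bound, fix a $G$-strategy, a horizon $T$ and an $N\times N$ matrix $\Lambda\succeq0$. Draw $b_0,\dots,b_{T-1}$ independently of each other and of the noise, centered Gaussian with covariance $\Lambda$. Set $b_t=0$ for $t\ge T$. Each realization is a strategy of player 2, so the supremum of $J$ is at least its average over the draw.

For $t<T$, the vector $x''_{t+1}$ is centered Gaussian with covariance $I+\Lambda$. It is independent of $(x_0,\dots,x_t,x'_{t+1})$. The conditional expectation of $\bar x''_{t+1}$ given the observations of agent $i$ is thus linear in $(x''^{\,m}_{t+1})_{m\in S_i}$. Consequently
$$\mathbb E|a_{t+1}|_N^2-\lambda^2\,\mathbb E|b_t|_N^2\ge\frac1N\min_{W\in\mathcal W(G)}\mathcal G(W,\Lambda),$$
where
$$\mathcal G(W,\Lambda)=\|W-\Pi\|_{\rm F}^2+\operatorname{tr}\Big(\Lambda\big((W-\Pi)^\top(W-\Pi)-\lambda^2I\big)\Big).$$
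The remaining terms in Lemma 3 are nonnegative. Sum with weights $\gamma^{t+1}$ and let $T\to\infty$:
$$\Delta_1(G)\ge\frac{\gamma}{(1-\gamma)N}\,\sup_{\Lambda\succeq0}\ \min_{W\in\mathcal W(G)}\mathcal G(W,\Lambda).$$

The function $\mathcal G$ is continuous, convex in $W$ and affine in $\Lambda$. The minimax theorem [14], which needs only one of the two convex sets to be compact, gives
$$\max_{\Lambda\succeq0,\ \operatorname{tr}\Lambda\le n}\ \min_W\mathcal G(W,\Lambda)=\min_W\Big(\|W-\Pi\|_{\rm F}^2+n\big(\|W-\Pi\|^2-\lambda^2\big)_+\Big).$$
The right side increases to $N\kappa_\lambda(G)$ as $n\to\infty$. Indeed, it never exceeds this value. If it stays bounded, the minimizers are bounded and each of their limit points is feasible. ∎

### 4.3. Characterization of the networks

**Corollary 14.** For a sequence of networks $(G_N)$, the following are equivalent.

1. For every model, $\Delta_1(G_N)+\Delta_2(G_N)\to0$.
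2. For every model, $\Delta_1(G_N)$ is finite for all large $N$.
3. $\delta(G_N)\to0$.

In this case, $\Delta_1(G_N)+\Delta_2(G_N)\le C\delta(G_N)^2$ for large $N$.

*Proof.* Clearly 1 implies 2. Theorem 13, applied for every $\lambda>0$, shows that 2 implies 3. Proposition 11, applied to both players, shows that 3 implies 1 and gives the rate. ∎

**Remark 15.** A large degree does not suffice. If no agent of a set $S$ observes an agent of a set $S'$, then $\mathbf 1_S^\top(\Pi-W)\mathbf 1_{S'}=|S||S'|/N$ for all $W\in\mathcal W(G)$. Hence
$$\delta(G)\ge\sqrt{|S||S'|}\,/N.$$
A ring on which each agent sees its $o(N)$ nearest neighbours has $\delta(G)\ge1/2-o(1)$, although $W=I/2$ already achieves $1/2$ on the trivial network.

Next, remove from the complete network only the links between two disjoint groups, each containing 1% of the agents. For $\lambda<0.01$, the price in Theorem 13 is infinite. In the same model, the expanders above with fixed degree $k\ge9/\lambda^2$ have price at most $\gamma/((1-\gamma)k)$.

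Infinite prices also occur in scalar models, with arbitrary noise.

**Proposition 16.** Let $d=\ell=1$ and $B_2\tilde B_2\ne0$. Then $\Delta_1(G)=+\infty$ whenever
$$\gamma D^2\delta(G)^2\min(\mathcal N_1,\tilde{\mathcal N}_1)>\max\big(|\mathcal N_2|/B_2^2,\ |\tilde{\mathcal N}_2|/\tilde B_2^2\big).\tag{19}$$

*Proof.* By the minimax theorem, there is $\Lambda\succeq0$ of trace $N$ such that $\operatorname{tr}\big((W-\Pi)\Lambda(W-\Pi)^\top\big)\ge N\delta(G)^2$ for all $W\in\mathcal W(G)$. Draw $v$ independently of the noise, centered Gaussian with covariance $\theta^2\Lambda$. Let $b^i_0=(v^i-\bar v)/B_2+\bar v/\tilde B_2$, and $b_t=0$ for $t\ge1$.

Both $a_0$ and $\xi_1-v$ depend only on the noise. Hence $\mathbb E\,\mathbf q(a_0,b_0)$ is at least $-\theta^2$ times the right side of (19). Given the noise, $\psi^i_1$ is a function of $(v^m)_{m\in S_i}$. Gaussian regression and (4) give $\mathbb E|a_1|_N^2\ge\theta^2D^2\delta(G)^2$. Apply Lemma 3 and let $\theta\to\infty$. ∎

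For example, let $\varepsilon>0$ and take
$$B_j=\tilde B_j=R_1=\tilde R_1=1,\qquad R_2=\tilde R_2=1+\varepsilon,$$
$$A=0,\qquad\tilde A=\frac{1+2\varepsilon}{2+2\varepsilon},\qquad Q=\frac1\gamma,\qquad\tilde Q=\frac1\gamma-\frac{\tilde A}2.$$
Then $P=\bar P=1/\gamma$ and $D=\tilde F=1/2$, and (19) reads $\gamma\delta(G)^2>2\varepsilon$.

## 5. Numerical example

The experiments in [3, Table 1] use $d=\ell=1$, $\gamma=0.9$, Gaussian noise for $t\ge1$, and
$$A=B_1=Q=R_1=R_2=0.4,\qquad B_2=0.3.$$
Each coefficient with a tilde is twice the coefficient without it.

**Proposition 17.** In this model, for all $1\le k\le N$ and every $k$-regular network,
$$c\Big(\frac1k-\frac1N\Big)\le\Delta_1(G)\le C\Big(\frac1k-\frac1N\Big),\qquad\Delta_2(G)\le\frac CN.$$
Player 1 still loses at least $c/k-C/N$ if player 2 is restricted to the trivial network.

*Proof.* In dimension one, put $\omega=B_1^2/R_1-B_2^2/R_2$. The equations of Assumption 1 become
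$$F=\frac{A}{1+\gamma\omega P},\qquad P=Q+\gamma APF,\qquad K_j=\frac{\gamma B_jPF}{R_j}.$$
The two Riccati equations are thus
$$P=0.4+\frac{0.144P}{1+0.1575P},\qquad\bar P=0.8+\frac{0.576\bar P}{1+0.315\bar P}.$$
Sign changes give solutions $P\in(0.46,0.47)$ and $\bar P\in(1.34,1.35)$. They satisfy Assumption 1, with
$$0<F<0.4,\qquad0.154<K_1<0.158,\qquad0<K_2<0.12,\qquad0.52<D<0.53.$$

In (5), take $T=3$ and $v_0=v_1=v_2=1$. Since $\tilde A-\tilde B_1K_1>2/3$, we have $g_1=0.6$, $g_2\ge1$ and $g_3\ge1.26$. The left side of (5) is at least
$$0.8\,(0.9\cdot0.36+0.81)-0.8\cdot2.71+0.729\cdot1.34\cdot1.26^2>0.28.$$
So (CC) fails, and Theorem 9 gives the lower bound.

Condition (10) holds, so Proposition 8 gives (16) against a player 2 on the trivial network. The cross condition for player 2 asks that
$$\sum_{t<T}\gamma^t\big((\tilde Q-\tilde R_2K_2^2)g_t^2+\tilde R_1v_t^2\big)+\gamma^T\bar Pg_T^2\ge0$$
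along the corresponding trajectories. This also follows from (10). As $\tilde B_1\ne0$, Proposition 6 gives the bound on $\Delta_2$.

For the upper bound on $\Delta_1$, use the strategy of Proposition 11 with $W=W_G$. This matrix is doubly stochastic, so $Z\Pi=\Pi Z=0$ and $\|Z\|\le1$. In particular $\bar a_t=0$, and $a_t$ depends only on $(I-\Pi)\xi_t$. Let $b'=(I-\Pi)b$ and $\kappa=1/k-1/N$. By (18), the argument leading to (17) gives
$$\|a\|_T\le C\sqrt\kappa+\frac{D}{1-F}\big(0.4\|a\|_T+0.3\|b'\|_T\big).$$
Since $D/(1-F)<1$, we obtain $\|a\|_T\le C\sqrt\kappa+\frac12\|b'\|_T$. The bounds on $P$ also give
$$\mathbf q(a_t,b_t)\le0.47|a_t|_N^2+0.12|a_t|_N|b'_t|_N-0.36|b'_t|_N^2.$$
Because $0.47/4+0.12/2<0.36$, the expected discounted sum is at most $C\kappa$. ∎

## 6. Conclusion

In a zero-sum mean-field type game, the common noise does not always replace an observation of the population. We have identified when it does, and shown that otherwise the loss on expanders of large enough degree $k$ has exact order $1/k-1/N$. We have also characterized the networks on which the loss vanishes for every model.

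Three points remain open. The exact price is known only for the models of Theorem 13. Theorem 9 bounds the number of observers of each agent, so it does not decide whether a few widely observed relays can improve the rate. Finally, the sufficiency of (CC) has been proved only under controllability.
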